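# Exact Thresholds for Group Testing with Model-Based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a model-based prior, the defective set in group testing is a random member of a known family of size-$k$ sets. Lau, Scarlett and Sun gave achievability and converse bounds for this problem, which can differ by an arbitrarily large factor. We determine the threshold of Bernoulli testing for every family. (i) For approximate recovery, it is a min–max expression in the distance distribution of the family. This holds for non-uniform priors and under noise, and the earlier achievability bound can exceed it by an unbounded factor. (ii) For noiseless exact recovery, one further term appears, given by a Kahn–Kalai expectation threshold. We also prove converses for arbitrary non-adaptive designs. For exact and almost exact recovery, these give the optimal number of tests, including the constant, for the worst family of a given cardinality.

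## I. Introduction

Group testing identifies a small set of defective items from pooled tests, and prior knowledge of that set can reduce the number of tests. Lau, Scarlett and Sun [1] studied this reduction when the defective set lies in an arbitrary known family. Their bounds match in some examples but not in general, and they left exact recovery for future work. This paper gives matching bounds for every family under their test design, and then asks how much other designs can gain.

We first fix the setting, and then describe earlier work and our contributions.

### A. Problem Setup

*1) Observation model.* An unknown set $S\subseteq[n]$ of $k$ items is defective, and a matrix $\mathsf X\in\{0,1\}^{t\times n}$ specifies $t$ tests. In the noiseless model, the outcomes are $Y_i=\bigvee_{j\in S}X_{ij}$. In the noisy model, these bits pass independently through a fixed binary channel $W$ with $W(1|0)\ne W(1|1)$.

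*2) Priors.* The set $S$ has a known law $P$ with support $\mathcal S$. The prior is *model-based* if $P$ is uniform on $\mathcal S$. Let $\operatorname{dist}(A,B)=\max\{|A\setminus B|,|B\setminus A|\}$. For $s\in\mathcal S$, define

$$N_\tau(s)=\sum_{s':\,\operatorname{dist}(s,s')=\tau}\frac{P(s')}{P(s)},\qquad V_\tau(s)=\sum_{\sigma\le\tau}N_\sigma(s).$$

For a model-based prior, $N_\tau(s)$ is the number of members of $\mathcal S$ at distance $\tau$ from $s$.

*3) Test designs.* All designs are non-adaptive. Unless stated otherwise, $\mathsf X$ has i.i.d. Bernoulli$(\nu/k)$ entries for a fixed $\nu>0$.

Let $J(z)$ be the mutual information across $W$ when the input is $0$ with probability $z$. In the noiseless model, $J$ is the binary entropy $H$. The information that one outcome carries about the entries of $\tau$ defectives, given those of the other $k-\tau$, is

$$I_\tau=(1-\nu/k)^{k-\tau}J\big((1-\nu/k)^\tau\big).$$

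As $k\to\infty$, we have $I_\tau=g_\nu(\tau/k)+o(1)$ uniformly in $\tau$, where

$$g_\nu(\alpha)=e^{-(1-\alpha)\nu}J(e^{-\alpha\nu}).$$

Since $J$ is strictly concave with $J(0)=0$, both $I_\tau$ and $g_\nu$ are strictly increasing.

*4) Recovery criteria.* For $0\le d<k$, a decoder *succeeds* if its output satisfies $\operatorname{dist}(S,\widehat S)\le d$. Let $P_e(d)$ be the smallest error probability of any decoder. Exact recovery is the case $d=0$, and approximate recovery is the case $d=\lfloor\alpha^*k\rfloor$ with $\alpha^*\in(0,1)$.

Logarithms are natural unless marked, and $L=k\ln(n/k)$. We write w.h.p. for "with probability $1-o(1)$".

### B. Related Work

*1) Model-based priors.* The result that we improve is the following.

**Lemma I.1** ([1, Thms. II.1 and II.2]). Consider noiseless tests, a model-based prior, $k=\Theta(n^\theta)$ with $\theta\in(0,1)$, and $d=\lfloor\alpha^*k\rfloor$. Under Bernoulli testing, $P_e(d)\to0$ if

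$$t\ge(1+o(1))\max_{\tau>d}\frac{\max_{s}\ln N_\tau(s)+2\ln k}{I_\tau}.\tag{1}$$

Under any design, $P_e(d)\to1$ unless $t\ge(1+o(1))\log_2(|\mathcal S|/\widetilde N_d)$, where $\widetilde N_d$ is the largest number of members within distance $d$ of a possible output.

Zero-error non-adaptive bounds for general families, up to constant factors, appear in [10], [11]. Adaptively, $(1+o(1))\log_2|\mathcal S|$ tests suffice when $k=o(\log|\mathcal S|)$ [12]. Adaptive and semi-non-adaptive bounds for general priors are given in [13].

*2) The uniform prior on all $k$-sets.* Here the exact recovery threshold is known for Bernoulli designs [2], [3], for near-constant column weight designs [6], [7], and over all designs [8]. Noisy thresholds for the two random designs are in [9]. For approximate recovery, Bernoulli testing has an all-or-nothing transition [4], [5]. Ignoring some items attains the optimal number $(1+o(1))(1-\alpha^*)L/\ln2$ of tests [4, Thm. 1].

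*3) General priors in other planted models.* Niles-Weed and Zadik [5] give conditions on a prior that force a single all-or-nothing jump. The closest result in form to ours is that of Lee, Pernice, Rajaraman and Zadik [15], which builds on [14]. They find min–max thresholds for a dense subgraph planted in a random graph, and they treat arbitrary planted families in a minimax sense up to a constant factor.

Like these works, we use the planting trick of [16]. Posterior sampling was used as a decoder for general priors in [19]. Other borrowed ideas are credited where they are used.

### C. Contributions

- *Approximate recovery.* We characterize $P_e(d)$ under Bernoulli testing for every prior and every binary noise channel (Theorem II.1 and Corollary II.2).
- *Exact recovery.* We show that removing the last $o(k)$ errors is equivalent to decoding the prior from erasures (Theorem II.4). This gives the exact recovery threshold of every family (Theorem II.5).
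- *Arbitrary designs.* As $\alpha^*\to0$, no design that treats the items symmetrically beats Bernoulli testing on any prior with a limiting distance profile (Theorem II.6). We also find the worst-case constant over all designs for families of a given size (Theorem II.7).

We do not determine the best design tailored to each individual family, and our decoders are not computationally efficient.

## II. Thresholds for Model-Based Priors

### A. General Achievability and Converse Bounds

*1) Approximate recovery.* With $\ln0=-\infty$, define

$$F_s(\tau)=\ln N_\tau(s)-tI_\tau,\qquad \Delta_d(s)=\max_{\tau\le d}F_s(\tau)-\max_{\tau>d}F_s(\tau).$$

The first-moment estimate of the posterior weight at distance $\tau$ from the truth, relative to the truth itself, is $e^{F_S(\tau)}$. Our main theorem says that comparing these estimates decides success, whatever the prior.

**Theorem II.1.** Consider Bernoulli testing with any $n$, any $k>\nu$, any prior and any channel $W$. Let $t\ge2k$, $0\le d<k$ and $\delta_k=4(2/e)^k$.

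(a) If $\widehat S$ is drawn from the posterior, then $\mathbb P[\text{failure and }\Delta_d(S)\ge11\sqrt{tk}]\le\delta_k$.

(b) For every decoder, $\mathbb P[\text{success and }\Delta_d(S)\le-11\sqrt{tk}]\le\delta_k$.

Consequently,

$$\mathbb P\big[\Delta_d(S)\le-11\sqrt{tk}\big]-\delta_k\ \le\ P_e(d)\ \le\ \mathbb P\big[\Delta_d(S)<11\sqrt{tk}\big]+\delta_k .$$

*Proof.* See Appendix A. ∎

The margin $\Delta_d(s)$ is positive exactly when $t$ exceeds

$$T_d(s)=\min_{\substack{\sigma\le d\\ N_\sigma(s)>0}}\ \max_{\tau>d}\ \frac{\ln N_\tau(s)-\ln N_\sigma(s)}{I_\tau-I_\sigma}.\tag{2}$$

**Corollary II.2.** Fix $\nu$, $W$ and $\epsilon>0$, and let $j=\lceil\epsilon k\rceil$. There is a constant $K$ such that, for every prior and all $k\ge K$, $t\ge2k$ and $j\le d<k-j$,

$$\mathbb P\big[T_{d+j}(S)>t+K\sqrt{tk}\big]-\delta_k\le P_e(d)\le\mathbb P\big[T_{d-j}(S)>t-K\sqrt{tk}\big]+\delta_k .$$

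*Proof.* See Appendix A. ∎

When $t/k\to\infty$, as in the regime $t=\Theta(L)$, the window $\sqrt{tk}$ is $o(t)$. In that case, (1) follows from Theorem II.1 by keeping only $\sigma=0$ and taking the worst $s$. Thus (1) asks the true set alone to outweigh all distant sets. Formula (2) asks this only of some group of nearby sets, and Theorem II.1 shows that this weaker requirement is also necessary.

For applications, we say that a sequence of priors has *profile* $h$ if $h:[0,1]\to\mathbb R$ is continuous and

$$\max_\tau\big|L^{-1}\ln V_\tau(S)-h(\tau/k)\big|\to0\quad\text{in probability.}$$

**Corollary II.3.** Let $k\to\infty$, $k=o(n)$ and $t/L\to c>0$, and let the prior have profile $h$. Let $\alpha_-$ and $\alpha_+$ be the smallest and largest maximizers of $h-cg_\nu$ on $[0,1]$. Then $P_e(\lfloor\alpha^*k\rfloor)$ tends to $0$ if $\alpha^*>\alpha_+$, and to $1$ if $\alpha^*<\alpha_-$.

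*Proof.* See Appendix A. ∎

*From here on, tests are noiseless and $k=\Theta(n^\theta)$ with $\theta\in(0,1)$.*

*2) Exact recovery.* Corollary II.2 does not resolve tolerances $d=o(k)$. For these, consider the *erasure channel* with parameter $p$. It erases each item independently with probability $p$, and reveals whether each remaining item is defective. Let $\mathcal E_d(p)$ be the optimal error probability for this observation, and put

$$\lambda=t\nu e^{-\nu}/k .$$

**Theorem II.4.** Let $t=\Theta(L)$ and $\eta\in(0,1)$. There is $\epsilon>0$ such that, uniformly over all priors and all $d$,

$$\mathcal E_d\big(e^{-(1+\eta)\lambda}\big)-o(1)\le P_e(d)\le \mathcal E_d\big(e^{-(1-\eta)\lambda}\big)+P_e(\lfloor\epsilon k\rfloor)+o(1).$$

*Proof.* See Appendix B. ∎

Since $P_e(d)\ge P_e(\lfloor\epsilon k\rfloor)$ for $d\le\epsilon k$, both terms in the upper bound are needed.

For $d=0$, the erasure term has a combinatorial description. Let $q(s)$ be the *expectation threshold* of the sets $s\triangle s'$ with $s'\in\mathcal S\setminus\{s\}$. This is the largest $q$ for which some collection $\mathcal G$ of sets satisfies $\sum_{A\in\mathcal G}q^{|A|}\le\frac12$ and has a member inside each $s\triangle s'$. Define

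$$T^{\rm ex}(s)=\max\left\{\max_{\tau\ge1}\frac{\ln N_\tau(s)}{I_\tau},\ \frac{k\ln(1/q(s))}{\nu e^{-\nu}}\right\}.\tag{3}$$

**Theorem II.5.** Let $t=\Theta(L)$ and $\eta\in(0,1)$. Uniformly over all model-based priors with $|\mathcal S|\ge2$,

$$\mathbb P[T^{\rm ex}(S)>(1+\eta)t]-o(1)\le P_e(0)\le\mathbb P[T^{\rm ex}(S)>(1-\eta)t]+o(1).$$

*Proof.* See Appendix B. ∎

For the family of all $k$-sets, $q(s)=\Theta(1/k)$, and (3) gives the threshold of [2], [3].

*3) Arbitrary designs.* For a prior with profile $h$, let

$$c_{\rm B}=\inf_{0<\nu\le1}\ \sup_{0<\alpha\le1}\frac{h(\alpha)}{g_\nu(\alpha)},\qquad \underline c(\alpha^*)=\inf_{0<\nu\le1}\ \max_{\alpha^*\le\alpha\le1}\frac{h(\alpha)-h(\alpha^*)}{g_\nu(\alpha)} .$$

By Corollary II.3, Bernoulli testing with any $c>c_{\rm B}$ succeeds for every $\alpha^*>0$.

**Theorem II.6.** Let the prior have profile $h$. Let $d=\lfloor\alpha^*k\rfloor$ and $t\le cL$, where $0<c<\underline c(\alpha^*)$.

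(a) For any test matrix whose columns are permuted uniformly at random, $P_e(d)\to1$.

(b) Suppose also that the prior is model-based and $h(1)<1$. Then some union $\mathcal S'$ of $n^3$ relabelled copies of $\mathcal S$ has profile $h$, and satisfies $P_e(d)\to1$ under every design, including designs chosen with knowledge of $\mathcal S'$.

Moreover, $\underline c(\alpha^*)\to c_{\rm B}$ as $\alpha^*\to0$.

*Proof.* See Appendix C. ∎

Hence, as $\alpha^*\to0$, no achievability bound that depends on the family only through its profile can improve on $c_{\rm B}$.

Passing from $\mathcal S$ to $\mathcal S'$ is necessary in (b). For instance, if all members of $\mathcal S$ share a large known subset, a tailored design can simply omit that subset.

### B. Cardinality-Bounded Structure

Fix $\beta\in(0,1)$. Let $c^*(\alpha^*,\beta)$ be the infimum of those $c$ with the following property. Every sequence of families with $\ln|\mathcal S|\le(\beta+o(1))L$ admits designs, which may depend on $\mathcal S$, with $t\le cL$ and $P_e(\lfloor\alpha^*k\rfloor)\to0$. Put

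$$G(\alpha)=\max_{0<\nu\le1}g_\nu(\alpha),\qquad\phi(\nu)=-\nu\ln(1-e^{-\nu}).$$

**Theorem II.7.** For exact recovery,

$$c^*(0,\beta)=\min_{0<\nu\le1}\max\left\{\frac{\beta}{g_\nu(\beta)},\ \frac{\theta}{(1-\theta)\phi(\nu)}\right\}.\tag{4}$$

For $\alpha^*\in(0,1)$,

$$\frac{\min\{\beta,1-\alpha^*\}}{G(\min\{1,\alpha^*+\beta\})}\le c^*(\alpha^*,\beta)\le\min\left\{\frac{\beta}{G(\max\{\alpha^*,\beta\})},\ \frac{1-\alpha^*}{\ln2}\right\}.\tag{5}$$

Below either lower bound, there are families on which every design has error probability tending to one.

*Proof.* See Appendix D. ∎

Setting $\beta=1$ in (4) gives the optimal constant of [8].

The upper bounds in (5) come from [1, Cor. II.3] and [4]. The lower bound is new, and replaces $\max\{0,\beta-\alpha^*\}/\ln2$ from [1, Cor. II.4]. The two sides of (5) agree when $\alpha^*+\beta\ge1$, and both tend to $\beta/G(\beta)$ as $\alpha^*\to0$. For $\beta=\frac12$, this raises the converse in that limit from $0.5$ to about $0.81$ times $k\log_2\frac nk$. In the remaining cases, the two sides are within a factor of $2$ by the concavity of $g_\nu$, and we leave the exact value open.

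### C. Block Structure

In the next two examples, the *threshold* is the limit of $t/L$ at which the error probability of Bernoulli testing drops from $1-o(1)$ to $o(1)$. We abbreviate $g=g_\nu$ and

$$c_{\rm er}=\frac{\theta}{(1-\theta)\nu e^{-\nu}}.$$

Suppose that the items form blocks of a fixed size $b$, and that $S$ is a uniformly random union of $k/b$ blocks.

**Corollary II.8.** The threshold is $1/(b\,g(1))$ for every $\alpha^*\in(0,1)$. For exact recovery, it is $b^{-1}\max\{1/g(1),c_{\rm er}\}$.

*Proof.* See Appendix E. ∎

This agrees with treating each block as one item, and serves as a check on both terms of (3).

### D. Imbalanced Structure

Fix $\gamma,r\in(0,1)$. Suppose that $\gamma k$ defectives are uniform in a known set of $\Theta(k(n/k)^r)$ items, and that the others are uniform in its complement. Here $\ln|\mathcal S|\sim\beta L$ with $\beta=1-\gamma+r\gamma$. Let

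$$c_1=\max\left\{\frac{1-\gamma}{g(1-\gamma)},\ \frac{\beta}{g(1)}\right\},\qquad c_2=\min\left\{\frac{r\gamma}{g(1)-g(1-\gamma)},\ \frac{\beta}{g(1)}\right\}.$$

**Corollary II.9.** The threshold is $c_1$ if $0<\alpha^*<1-\gamma$, and $c_2$ if $1-\gamma<\alpha^*<1$. For exact recovery, it is $\max\{c_1,c_{\rm er}\}$.

*Proof.* See Appendix E. ∎

The first case shows that [1, Cor. II.8] is tight for Bernoulli testing, and removes its numerical side condition.

In the second case, (1) always demands at least $\beta/g(1)\ge(1-\gamma)/\ln2$, whereas $c_2\to0$ as $r\to0$. The gain over (1) is therefore unbounded. For $\gamma=\frac12$, $r=0.1$, $\alpha^*=0.6$ and $\nu=\ln2$, the coefficient of $k\log_2\frac nk$ falls from about $0.73$ to about $0.13$.

## Appendix A. Proofs of Theorem II.1 and Corollaries II.2–II.3 (Approximate Recovery)

### A-I. Notation

For $|C|\le k$, let $\pi(C)=\mathbb P[C\subseteq S]$. Since $S$ has $2^k$ subsets, $\sum_C\pi(C)=2^k$.

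Let $\Lambda_C$ be the probability of the outcome vector $\mathbf Y$ given the columns indexed by $C$, when the defectives are $C$ and $k-|C|$ further items with fresh Bernoulli columns. For $|s|=k$, this is the likelihood of $s$. Put

$$Z_C=\sum_{s\supseteq C}P(s)\Lambda_s,\qquad Z=Z_\emptyset .$$

The posterior probability that $C\subseteq S$ is $Z_C/Z$. Finally, let $H_0$ be the entropy of one outcome given the entries of all the defectives.

### A-II. Three estimates

**Concentration.** Given $S$ and $C\subseteq S$, the quantity $-\ln\Lambda_C$ is a sum of $t$ i.i.d. copies of $\xi=-\ln\mathbb P[Y\mid X_C]\ge0$, where $(X,Y)$ is a single test. We have $\mathbb E\xi=H_0+I_{k-|C|}$, and $\mathbb Ee^{\xi}\le2$ because $Y$ is binary.

For $|u|\le\frac12$,

$$e^{u\xi}\le1+u\xi+\tfrac12u^2\xi^2e^{\xi/2}\le 1+u\xi+8e^{-2}u^2e^{\xi}.$$

Hence $\mathbb Ee^{u\xi}\le\exp(u\mathbb E\xi+\frac94u^2)$. Apply Chernoff's bound with $u=\pm\frac23\sqrt{k/t}$, and take a union bound over $C$. Except with probability $2(2/e)^k$,

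$$\big|\ln\Lambda_C+tH_0+tI_{k-|C|}\big|\le3\sqrt{tk}\quad\text{for all }C\subseteq S.\tag{6}$$

**Lower bound.** For fixed $C$, we have $\mathbb P[C\subseteq S,\mathbf Y=y\mid\mathsf X]=Z_C(\mathsf X,y)$ and $\sum_y\Lambda_C(\mathsf X,y)=1$. Therefore

$$\mathbb P\big[C\subseteq S,\ Z_C<e^{-k}\pi(C)\Lambda_C\big]\le e^{-k}\pi(C).$$

Summing over $C$ shows that, except with probability $(2/e)^k$,

$$Z_C\ge e^{-k}\pi(C)\Lambda_C\quad\text{for all }C\subseteq S.\tag{7}$$

**Upper bound.** Condition on $S$, its columns and $\mathbf Y$. The other columns are still i.i.d. Bernoulli, so the conditional mean of $\Lambda_s$ is $\Lambda_{s\cap S}$. Fix $\mathcal T\subseteq\{0,\dots,k\}$. By Markov's inequality, except with probability $e^{-k}$,

$$\sum_{s:\,\operatorname{dist}(s,S)\in\mathcal T}P(s)\Lambda_s\le e^k\sum_{s:\,\operatorname{dist}(s,S)\in\mathcal T}P(s)\Lambda_{s\cap S}.\tag{8}$$

### A-III. Proof of Theorem II.1

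Assume (6)–(8), and let $\tau^*$ maximize $F_S$. Every set at distance $\tau^*$ from $S$ contains a $(k-\tau^*)$-subset of $S$. So one such subset $C$ has $\pi(C)\ge2^{-k}P(S)N_{\tau^*}(S)$. By (6) and (7),

$$Z\ge Z_C\ge(2e)^{-k}P(S)\exp\big(F_S(\tau^*)-tH_0-3\sqrt{tk}\big).$$

By (6) and $k+1\le2^k$, the right side of (8) is at most

$$(2e)^kP(S)\exp\big(\max_{\mathcal T}F_S-tH_0+3\sqrt{tk}\big).$$

Let $\mu(\mathcal T)$ be the posterior mass of the sets whose distance from $S$ lies in $\mathcal T$. Dividing the two bounds and using $t\ge2k$, we find that

$$\max_{\mathcal T}F_S\le\max F_S-11\sqrt{tk}\quad\Longrightarrow\quad\mu(\mathcal T)\le(2e)^{2k}e^{-5\sqrt{tk}}\le(4e)^{-k}.\tag{9}$$

For (a), take $\mathcal T=\{\tau>d\}$. A posterior sample fails with conditional probability $\mu(\mathcal T)$. So the probability in (a) is at most $3(2/e)^k+e^{-k}+(4e)^{-k}\le\delta_k$.

For (b), take $\mathcal T=\{\tau\le d\}$. On success, $|\widehat S|\le2k$, and $D=S\cap\widehat S$ has at least $k-d$ elements. Every $k$-set containing $D$ is then within distance $d$ of $S$, so (9) gives $Z_D/Z\le(4e)^{-k}$.

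Now condition on $(\mathsf X,\mathbf Y,\widehat S)$. Each fixed $D$ lies in $S$ with probability $Z_D/Z$, and $\widehat S$ has at most $4^k$ subsets. So the probability that some $D\subseteq\widehat S$ with $Z_D/Z\le(4e)^{-k}$ lies in $S$ is at most $e^{-k}$. The total is $3(2/e)^k+2e^{-k}\le\delta_k$. ∎

### A-IV. Proofs of the corollaries

*Corollary II.2.* As $g_\nu$ is continuous and strictly increasing, we can choose $K$ so that $I_\tau-I_\sigma\ge11/K$ whenever $k\ge K$ and $\tau-\sigma\ge j$.

If $T_{d-j}(s)\le t-K\sqrt{tk}$, the minimizing $\sigma$ in (2) satisfies $F_s(\tau)\le F_s(\sigma)-11\sqrt{tk}$ for all $\tau>d$. If $T_{d+j}(s)>t+K\sqrt{tk}$, then for each $\sigma\le d$ with $N_\sigma(s)>0$, some $\tau>d+j$ has $F_s(\tau)\ge F_s(\sigma)+11\sqrt{tk}$. Apply Theorem II.1. ∎

*Corollary II.3.* Since $I_\tau$ is increasing,

$$F_s(\tau)\le\ln V_\tau(s)-tI_\tau\le\max_{\sigma\le\tau}F_s(\sigma)+\ln(k+1).$$

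The middle term is $L\,(h-cg_\nu)(\tau/k)+o(L)$ w.h.p., uniformly in $\tau$. So w.h.p. $\Delta_d(S)\ge\Omega(L)$ if $\alpha^*>\alpha_+$, and $\Delta_d(S)\le-\Omega(L)$ if $\alpha^*<\alpha_-$. Finally, $\sqrt{tk}=o(L)$. ∎

## Appendix B. Proofs of Theorems II.4 and II.5 (Exact Recovery)

Here $\lambda=\Theta(\ln n)$. Theorem II.4 follows at once from the next two lemmas, whose error terms are uniform in the realization of $S$.

### B-I. Simulating tests from erasures

**Lemma B.1.** From the output of the erasure channel with parameter $e^{-(1+\eta)\lambda}$, one can generate $(\mathsf X,\mathbf Y)$ up to total variation distance $o(1)$.

*Proof.* Choose $\zeta\in(0,1)$ with $e^{\zeta\nu}<1+\eta/2$, and let $t'=\lfloor(1+\eta/2)e^{-\nu}t\rfloor$. Put each item in a set $Q_1$ independently with probability $1-\zeta$. Draw $t'$ spare Bernoulli$(\nu/k)$ rows on the remaining items, and let $Q_2$ be the union of their supports.

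Items avoid $Q_1\cup Q_2$ independently, each with probability $\zeta(1-\nu/k)^{t'}$. For large $n$, this is at least $e^{-(1+\eta)\lambda}$. After adding erasures, we may therefore take $Q_1\cup Q_2$ to be the unerased set, and sample $Q_1$ and the spare rows conditionally on it.

Now draw the columns of $\mathsf X$ indexed by $Q_1$. W.h.p., the number of tests missing $S\cap Q_1$ is $(1+o(1))te^{-(1-\zeta)\nu}<t'$. Complete these tests with the spare rows, in order, and complete all other tests with fresh entries.

This assignment does not look at the spare rows, so $\mathsf X$ is i.i.d. Bernoulli given $S$. Each test either meets $S\cap Q_1$ or contains only unerased items, so its outcome is known. ∎

### B-II. Simulating erasures from tests

**Lemma B.2.** There are $\epsilon>0$ and a randomized procedure with input $(\mathsf X,\mathbf Y,\widehat S_0)$ that has the following property. It can be coupled with the erasure channel with parameter $p=e^{-(1-\eta)\lambda}$ so that, w.h.p., it returns the channel output whenever $\operatorname{dist}(S,\widehat S_0)\le\epsilon k$.

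*Proof.* The expansion argument below adapts the clean-up step of [8].

Let $\mathrm{PD}$ be the set of items that lie in no negative test. A test is *private* to $j\in S$ if $j$ is its only defective. Let $\kappa=\delta\lambda$ for a small constant $\delta$, and call a defective *weak* if it has fewer than $2\kappa$ private tests.

The number of private tests is binomial with mean $(1+o(1))\lambda$. So for small $\delta$, a defective is weak with probability at most $p_0=e^{-(1-\eta/2)\lambda}$. A non-defective lies in $\mathrm{PD}$ with probability $e^{-(1+o(1))\lambda}\le p_0$.

For a large constant $K$ and a small $\epsilon$, the following hold w.h.p.

1. Each defective lies in at most $K\lambda$ tests, and at most $kp_0\ln n$ defectives are weak.
2. Each non-defective lies in at most $\kappa/2$ tests that contain a weak defective.
3. Let $1\le\tau\le3\epsilon k$, and let $U\subseteq S$ and $U'\subseteq[n]\setminus S$ have size at most $\tau$. Let $e(U,U')$ count the pairs $(i,v)$ such that test $i$ meets $U$ and contains $v\in U'$. Then $e(U,U')<\kappa\tau/2$.

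Item 1 follows from the Chernoff and Markov bounds. For the others, condition on columns of $S$ that satisfy item 1, and use $\mathbb P[B\ge x]\le(e\,\mathbb EB/x)^x$ for binomial $B$. In item 2, the mean is $n^{-\Omega(1)}$, so each non-defective fails with probability $n^{-\omega(1)}$. In item 3, the mean is at most $3K\nu\epsilon\lambda\tau$, so each pair of sets fails with probability at most

$$(6eK\nu\epsilon/\delta)^{\delta\lambda\tau/2}\le n^{-3\tau}.$$

It suffices to consider the at most $n^{2\tau}$ pairs of size exactly $\tau$.

Call $D\subseteq\mathrm{PD}$ *stable* if it satisfies two conditions:

- (i) each $j\in D$ lies in at least $\kappa$ tests that contain no other member of $D$;
- (ii) each $j\in\mathrm{PD}\setminus D$ lies in at most $\kappa$ tests that miss $D$.

By (ii), a stable subset of $S$ contains every non-weak defective.

*A stable subset of $S$ exists.* Let $D\subseteq S$ minimize $\kappa|D|$ plus the number of positive tests missing $D$. Minimality gives (i), and gives (ii) for defectives. So $D$ omits only weak defectives, and item 2 gives (ii) for non-defectives.

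*Every stable $D$ with $\operatorname{dist}(D,S)\le3\epsilon k$ lies in $S$.* Let $U$ be the set of non-weak defectives outside $D$, and let $U'=D\setminus S$. By (ii), at least $\kappa$ private tests of each $j\in U$ meet $U'$, so $e(U,U')\ge\kappa|U|$. By (i), each $v\in U'$ lies in at least $\kappa$ positive tests whose defectives are all outside $D$. By item 2, at least $\kappa/2$ of these meet $U$, so $e(U,U')\ge\kappa|U'|/2$. Item 3 now forces $U=U'=\emptyset$.

Let $D^*$ be the union of all stable subsets of $S$. These subsets are within distance $o(k)$ of $S$. By the triangle inequality, if $\operatorname{dist}(S,\widehat S_0)\le\epsilon k$, they are exactly the stable sets within distance $2\epsilon k$ of $\widehat S_0$. So the procedure can compute $D^*$, and it knows that $D^*\subseteq S\subseteq\mathrm{PD}$.

The definition of $D^*$ involves neither the prior nor $\widehat S_0$. By symmetry, given $S$ and their sizes $a$ and $b$, the sets $S\setminus D^*$ and $\mathrm{PD}\setminus S$ are independent uniform subsets of $S$ and of its complement. The procedure knows $a=k-|D^*|$ and $b=|\mathrm{PD}|-k$.

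Draw independent $a'\sim\mathrm{Bin}(k,p)$ and $b'\sim\mathrm{Bin}(n-k,p)$. Randomly enlarging or shrinking the two sets to sizes $a'$ and $b'$ produces exactly the erased set of the channel. The procedure can do this whenever $a'\ge a$ and $b'\ge b$. It erases $\mathrm{PD}\setminus D^*$, together with $a'-a$ random members of $D^*$ and $b'-b$ random items outside $\mathrm{PD}$.

It remains to compare the sizes. W.h.p. $a$ is at most the number $a_0$ of weak defectives, and $\mathbb Ea_0\le\omega kp$, where $\omega=p_0/p\to0$. If $kp\le\omega^{-1/2}$, then $\mathbb P[a_0\ge1]\le\omega^{1/2}$. Otherwise,

$$\mathbb P[a'<a_0]\le\mathbb P[a'<kp/2]+\mathbb P[a_0>kp/2]\le4\omega^{1/2}+2\omega .$$

The same argument applies to $b$. ∎

### B-III. Proof of Theorem II.5

A set $s'$ is consistent with the erasure output for $s$ exactly when $s\triangle s'$ is erased. We use the following consequence of the Park–Pham theorem [17, Thm. 1.1]. There is a universal $K_0$ such that, for $K_0\,q(s)\ln(2k)\le p\le1$, a random set of density $p$ contains some $s\triangle s'$, $s'\in\mathcal S\setminus\{s\}$, with probability at least $\frac12$.

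**Achievability.** Suppose that $T^{\rm ex}(s)\le(1-\eta)t$. Apply Lemma B.2 with $p=e^{-(1-\eta/2)\lambda}$, and let $\epsilon$ be its constant. We have

$$\Delta_{\lfloor\epsilon k\rfloor}(s)\ge\eta tI_{\lfloor\epsilon k\rfloor+1}=\Omega(t),$$

so Theorem II.1(a) supplies $\widehat S_0$. Also $q(s)\ge e^{-(1-\eta)\lambda}$, so $p/q(s)\to0$. The members of $\mathcal G$ are nonempty, and therefore another set is consistent with probability at most

$$\sum_{A\in\mathcal G}p^{|A|}\le \frac{p}{2q(s)}=o(1).$$

**Converse.** Suppose first that $\ln N_\tau(s)>(1+\eta)tI_\tau$ for some $\tau\ge1$. We have $\ln N_\tau(s)\le2\tau\ln n$, and $I_\tau=\Omega(\frac\tau k\ln\frac k\tau)$ when $\tau/k$ is small. Hence, for small $\epsilon'$,

$$\max_{1\le\tau\le\epsilon'k}\frac{\ln N_\tau(s)}{I_\tau}\le O\!\left(\frac{L}{\ln(1/\epsilon')}\right).\tag{10}$$

So our $\tau$ is $\Omega(k)$, and $\Delta_0(s)\le-\eta tI_\tau=-\Omega(t)$. Theorem II.1(b) applies.

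Suppose instead that $q(s)<e^{-(1+\eta)\lambda}$. By Lemma B.1, it suffices to show failure on the erasure channel with $p=e^{-(1+\eta/2)\lambda}$. Note that $p/q(s)\ge n^{\Omega(1)}$.

Let $m=\lceil\ln n\rceil$. The erased set can be coupled to contain $m$ independent random sets of density $p/m$. By the Park–Pham theorem, each contains some $s\triangle s'$ with probability at least $\frac12$. Select one such $s'$ from each set that has one. Two given sets select the same $s'$ with probability at most $p$, and $m^2p\to0$.

So w.h.p. at least $m/3$ members of $\mathcal S$ are consistent with the observation. The posterior is uniform on the consistent members. Hence success together with this event has probability at most $3/m$. ∎

## Appendix C. Proof of Theorem II.6 (Arbitrary Designs)

By adding empty tests, we may assume that $t=\lfloor cL\rfloor$. We set $g_0=0$ and $\phi(0)=0$.

### C-I. Concavity

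**Lemma C.1.** The function $g_\nu(\alpha)$ is strictly concave in $\alpha$ for $\nu>0$. As functions of $\nu$, both $g_\nu(\alpha)$ and $\phi(\nu)$ are concave on $[0,1]$ and nonincreasing on $[1,\infty)$.

*Proof.* Write $g_\nu(\alpha)=e^{-\nu}\psi(\alpha\nu)$, where $\psi(x)=x-(e^x-1)\ln(1-e^{-x})$. Its derivative is

$$\psi'(x)=\sum_{m\ge1}\frac{e^{-(m-1)x}}{m},$$

which is strictly decreasing and at least $1$. Hence $\psi$ is strictly concave, and

$$x\psi'\le\psi=x+(1-e^{-x})\psi'\le2x\psi'.$$

It follows that $\partial_\nu g=e^{-\nu}(\alpha\psi'-\psi)\le0$ for $\nu\ge1$, and that $\partial_\nu^2g=e^{-\nu}(\alpha^2\psi''-2\alpha\psi'+\psi)\le0$ for $\nu\le1$.

For $\phi$, we have $\phi'=\ln(1+\frac1{e^\nu-1})-\frac{\nu}{e^\nu-1}\le0$ when $\nu\ge1$. Also $\phi''$ has the sign of $\nu-2(1-e^{-\nu})$, which is negative on $(0,1]$. ∎

### C-II. Counting outcomes

Fix a matrix. Call a test *large* if it has more than $(n/k)\ln^2n$ items. Call an item *heavy* if it lies in more than $\ln^5n$ tests that are not large. There are $O(n/\ln^2n)$ heavy items.

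Let $A_i$ be the set of non-heavy items in test $i$, with $A_i=\emptyset$ if the test is large. Put

$$\nu_i=\frac{k|A_i|}{n}\le\ln^2n,\qquad\bar\nu=\frac1t\sum_i\min\{\nu_i,1\}.$$

Lemma C.1 and Jensen's inequality give

$$\sum_ig_{\nu_i}(\alpha)\le tg_{\bar\nu}(\alpha),\qquad\sum_i\phi(\nu_i)\le t\phi(\bar\nu).\tag{11}$$

Let $R$ be a uniform $k$-set. A given large test has fewer than two members of $R$ with probability $e^{-\Omega(\ln^2n)}$. Together with Markov's inequality, this shows that w.h.p.

$$\text{every large test has two members of }R,\ \text{ and }R\text{ has at most }k/\ln n\text{ heavy items.}\tag{12}$$

**Lemma C.2.** Fix $\epsilon>0$, and permute the columns uniformly at random. Uniformly over matrices, priors, decoders, $d$ and $\tau$,

$$\mathbb P\Big[\text{success and }\ln\frac{V_\tau(S)}{V_d(S)}\ge tg_{\bar\nu}(\tau/k)+\epsilon L\Big]=o(1).$$

*Proof.* Let $\alpha=\tau/k$, and let $C$ be a uniform $(k-\tau)$-subset of $R$. We first construct sets $\mathcal Y_C$, of size at most $e^{tg_{\bar\nu}(\alpha)+o(L)}$, that contain the outcome vector of $R$ w.h.p.

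Let $y_i'=\mathbf 1\{A_i\cap R\neq\emptyset\}$, $z_i=e^{-\alpha\nu_i}$ and $\zeta=1/\ln n$. Let $Q_C$ be the product law on $\{0,1\}^t$ whose $i$-th coordinate is $1$ if $A_i$ meets $C$, and is otherwise $0$ with probability $(1-2\zeta)z_i+\zeta$. The variable $\Xi=-\ln Q_C(y')$ is a sum of $t$ terms in $[0,\ln(1/\zeta)]$.

For $m\le k$, a uniform $m$-set misses $A_i$ with probability $e^{-m\nu_i/k}\pm n^{-\Omega(1)}$. So the $i$-th term has mean at most $e^{-(1-\alpha)\nu_i}H(z_i)+o(1)$. By (11),

$$\mathbb E\Xi\le tg_{\bar\nu}(\alpha)+o(L).$$

Generate $C$ and $R$ as initial segments of a random ordering of the items. Transposing two items changes at most $2\ln^5n$ terms of $\Xi$. So the Doob martingale over the first $k$ positions has polylogarithmic increments, and $\Xi\le\mathbb E\Xi+k$ w.h.p.

For each $C$, at most $e^{\mathbb E\Xi+k}$ vectors $y'$ satisfy this inequality. Under (12), the outcomes are determined by $y'$ and the heavy members of $R$, for which there are $e^{O(k)}$ choices. This gives $\mathcal Y_C$.

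Next, recall $\pi$ from Appendix A. For each $s$, choose $C(s)\subseteq s$ of size $k-\tau$ with $\pi(C(s))\ge2^{-k}P(s)V_\tau(s)$. The random permutation maps $(C(S),S)$ to a uniform nested pair. So w.h.p. the outcomes lie in the corresponding set, which we denote by $\mathcal Y_{C(S)}$.

Fix the permutation and the decoder's randomness. Suppose that $s$ satisfies the inequality in the lemma and is decoded successfully from $y$. Then $|\widehat S(y)|\le2k$, and $D=s\cap\widehat S(y)$ satisfies

$$\pi(D)\le P(s)V_d(s)\le2^k\pi(C(s))\,e^{-tg_{\bar\nu}(\alpha)-\epsilon L}.$$

The sets $s$ with a given triple $(C(s),y,D)$ have total probability at most $\pi(D)$. Sum over the at most $4^k$ choices of $D$, then over $y\in\mathcal Y_C$, and then over $C$. The total is at most $16^ke^{-\epsilon L+o(L)}=o(1)$. ∎

**Proof of (a).** The function

$$\nu\mapsto\max_{\alpha\ge\alpha^*}\big[h(\alpha)-h(\alpha^*)-cg_\nu(\alpha)\big]$$

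is continuous and positive on $[0,1]$, so it is at least some $2\epsilon>0$. Apply Lemma C.2 with $\tau=\lceil\alpha k\rceil$, where $\alpha$ is a maximizer for $\nu=\bar\nu$.

**The limit $\alpha^*\to0$.** Clearly $\underline c(\alpha^*)\le c_{\rm B}$. If $c<c_{\rm B}$, compactness gives $\max_\alpha[h(\alpha)-cg_\nu(\alpha)]\ge\epsilon>0$ for all $\nu\in[0,1]$. Since $h$ is nondecreasing, $\underline c(\alpha^*)\ge c$ as soon as $h(\alpha^*)<\epsilon$.

### C-III. Designs that know the family

Part (b) follows from (a) and the next lemma.

**Lemma C.3.** Let the prior be uniform on $\mathcal S$, with $\ln|\mathcal S|\le(1-\Omega(1))L$. Suppose that $P_e(d)\to1$ for every sequence of matrices with randomly permuted columns. Then some union $\mathcal S'$ of $M=n^3$ relabelled copies of $\mathcal S$ has $P_e(d)\to1$ under every design. If $\mathcal S$ has profile $h$, then so does $\mathcal S'$.

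*Proof.* Take independent uniformly relabelled copies $\mathcal S_1,\dots,\mathcal S_M$. Let $\bar P$ be the average of their uniform laws.

For a fixed matrix, the optimal success probabilities on the copies are i.i.d., with mean $o(1)$ uniformly over matrices. By Hoeffding's inequality, their average exceeds its mean by $n^{-1/4}$ with probability at most $e^{-2n^{5/2}}$. There are at most $2^{n^2}$ matrices, so w.h.p. all these averages are $o(1)$. Each average bounds the success probability under $\bar P$, since revealing the copy can only help.

The expected total size of the pairwise intersections of the copies is at most $M^2|\mathcal S|^2/\binom nk=o(M|\mathcal S|)$. So w.h.p. $|\mathcal S'|=(1-o(1))M|\mathcal S|$, and then the uniform law on $\mathcal S'$ is at most $(1+o(1))\bar P$. This proves the first claim.

For the profile, let $n_m(C)$ and $n'(C)$ count the members of $\mathcal S_m$ and $\mathcal S'$ that contain $C$. Consider the members of $\mathcal S_m$ containing some $C$ with $n_m(C)<4^{-k}n'(C)/M$. Their number is at most

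$$\sum_C4^{-k}n'(C)/M\le2^{-k}|\mathcal S|.$$

For every other $s\in\mathcal S_m$, summing over the $(k-\tau)$-subsets of $s$ gives

$$V^{\mathcal S_m}_\tau(s)\le V_\tau^{\mathcal S'}(s)\le8^kM\,V_\tau^{\mathcal S_m}(s).$$

Since $8^kM=e^{o(L)}$, the profiles agree. ∎

## Appendix D. Proof of Theorem II.7 (Cardinality-Bounded Structure)

### D-I. Proof of (5)

For every admissible family, $\ln N_\tau(s)\le(\min\{\tau/k,\beta\}+o(1))L$. Since $g_\nu$ is concave and increasing,

$$\max_{\alpha\ge\alpha^*}\frac{\min\{\alpha,\beta\}}{g_\nu(\alpha)}=\frac{\beta}{g_\nu(\max\{\alpha^*,\beta\})}.\tag{13}$$

So Theorem II.1 gives the first upper bound. For the second, relabel the items at random, which makes $S$ uniform over all $k$-sets. Then apply [4, Thm. 1], quoted in Section I-B.

For the lower bound, let $\gamma=\min\{1,\alpha^*+\beta\}$ and $b=\lfloor\gamma k\rfloor$. There are $e^{(\gamma+o(1))L}$ sets of size $k$ containing a fixed $(k-b)$-set, and a ball of radius $d=\lfloor\alpha^*k\rfloor$ contains at most $e^{(\alpha^*+o(1))L}$ of them. Greedy selection therefore gives a family $\mathcal S$ of $e^{(\gamma-\alpha^*+o(1))L}$ such sets with pairwise distances above $d$.

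For this family, $V_d(s)=1$ and $V_b(s)=|\mathcal S|$. If $c<(\gamma-\alpha^*)/G(\gamma)$, apply Lemma C.2 with $\tau=b$, and then Lemma C.3. ∎

### D-II. Achievability in (4)

Let $t=\lfloor cL\rfloor$, where $c$ exceeds the maximum in (4) for some $\nu\le1$. We use the design of [6], in which each item draws $w=\lceil\nu t/k\rceil=\Theta(\ln n)$ tests uniformly with replacement. Fix $S$. We show that w.h.p. no other member of $\mathcal S$ gives the same outcomes, treating near and far sets separately as in [7].

For fixed $C\subseteq S$, McDiarmid's inequality shows that the number of tests missing $C$ is within $k\sqrt w=o(t)$ of its mean, except with probability $2e^{-2k}$. So w.h.p.

$$\#\{\text{tests missing }C\}=te^{-\nu|C|/k}+o(t)\quad\text{for all }C\subseteq S.\tag{14}$$

**Private tests.** Fix $j\in S$, and condition on other defective columns that satisfy (14) for $C=S\setminus\{j\}$. Each draw of $j$ creates a new private test with conditional probability at least $e^{-\nu}-o(1)$. So $j$ has fewer than $\delta w$ private tests with probability at most

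$$e^{wH(\delta)}\big(1-e^{-\nu}+o(1)\big)^{(1-\delta)w}.$$

Since $c(1-\theta)\phi(\nu)>\theta$, this is $o(1/k)$ for small $\delta$. Thus w.h.p. every defective has at least $\delta w$ private tests. Condition on columns of $S$ that satisfy this and (14).

**Near sets.** Let $s$ be at distance $\tau\le\epsilon k$ from $S$. For $s$ to be consistent, the $\tau w$ draws of $s\setminus S$ must hit at least $\delta w\tau$ specified private tests. For small $\epsilon$, this has probability at most

$$(\tau w/t)^{\delta w\tau}\le(2\epsilon)^{\delta w\tau}\le n^{-3\tau}.$$

There are at most $n^{2\tau}$ such sets, so their total contribution is $o(1)$.

**Far sets.** Let $\tau=\alpha k>\epsilon k$ and $z=e^{-\alpha\nu}$. By (14), the draws of $s\setminus S$ must miss $te^{-(1-\alpha)\nu}z+o(t)$ specified tests, and hit each of $te^{-(1-\alpha)\nu}(1-z)+o(t)$ others.

Replace the number of draws by a Poisson variable with mean $\tau w$, which costs a factor $O(\sqrt t)$. Tests are then missed independently with probability $z+o(1)$. So $s$ is consistent with probability at most $e^{-tg_\nu(\alpha)+o(t)}$. There are at most $e^{(\min\{\alpha,\beta\}+o(1))L}$ such sets. Since $c>\beta/g_\nu(\beta)$, the identity (13) with $\alpha^*=\min\{\epsilon,\beta\}$ completes the union bound. ∎

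### D-III. Converse in (4)

Let $t=\lfloor cL\rfloor$ with $c$ below (4). Let $b=\lfloor\beta k\rfloor$, and let $\mathcal S$ consist of all $k$-sets containing a fixed $(k-b)$-set. By Lemma C.3, it suffices to show that every matrix with randomly permuted columns fails on $\mathcal S$.

By compactness, there is $\eta>0$ such that, for large $n$, every matrix satisfies

$$cg_{\bar\nu}(\beta)\le\beta-\eta\qquad\text{or}\qquad t\phi(\bar\nu)\le(1-\eta)k\ln k .$$

In the first case, apply Lemma C.2 with $\tau=b$ and $d=0$.

For the second case, let $R$ be a uniform $k$-set. Call an item $j$ *disguised* if every test containing $j$ has a member of $R\setminus\{j\}$. The next lemma follows the method of [18], [8], while keeping track of the test sizes.

**Lemma D.1.** If $t\phi(\bar\nu)\le(1-\eta)k\ln k$, then w.h.p. at least $k^{\eta/2}$ disguised items lie in $R$, and at least as many lie outside $R$.

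*Proof.* Let $\rho=\ln^{-5}n$. Put each item in a set $U$ independently with probability $(1-1/\ln n)k/(\rho n)$. Put each member of $U$ in a set $R_0$ independently with probability $\rho$. W.h.p. $|R_0|\le k$, and we complete $R_0$ to $R$ with uniformly random items.

Call a test *small* if $\nu_i<\ln^{-2}n$. Let $\mathcal J$ be the set of non-heavy items that lie in no small $A_i$. The small sets $A_i$ have total size $O(n/\ln n)$, so $|\mathcal J|=(1-o(1))n$. By Chernoff's bound, w.h.p.

$$|\mathcal J\cap U|=(1+o(1))k/\rho,\qquad a_i:=|A_i\cap U|=(1+o(1))\nu_i/\rho,$$

uniformly over the tests that are not small. Condition on such a $U$. For these tests, $(1-\rho)^{a_i-1}\le e^{-\chi\nu_i}$ with a common $\chi=1-o(1)$.

For $j\in\mathcal J\cap U$, let $B_j$ be the event that every $A_i$ containing $j$ meets $R_0\setminus\{j\}$. Harris's inequality gives

$$\mathbb P[B_j]\ge\prod_{i:\,j\in A_i}\big(1-e^{-\chi\nu_i}\big).$$

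The function $\phi$ is continuous and vanishes at $0$ and $\infty$, so $\sup_x|\phi(\chi x)-\phi(x)|\to0$. With (11), this gives

$$\sum_{j\in\mathcal J\cap U}\ln\frac1{\mathbb P[B_j]}\le\frac{1+o(1)}\rho\sum_i\phi(\chi\nu_i)\le\frac{(1-\eta+o(1))k\ln k}{\rho}.$$

By Jensen's inequality, the average of $\mathbb P[B_j]$ is at least $k^{-1+\eta-o(1)}$.

Count the items $j$ for which $B_j$ holds, separately for $j\in R_0$ and for $j\notin R_0$. Since $B_j$ is independent of the event $j\in R_0$, both counts have mean at least $k^{\eta-o(1)}$.

Each item lies in at most $\ln^5n$ sets $A_i$, and $a_i\le2\ln^7n$ for tests that are not small. So each indicator is correlated with only polylogarithmically many others. By Chebyshev's inequality, both counts are at least half their means w.h.p.

Completing $R_0$ to $R$ absorbs each outside item with probability $o(1)$, so w.h.p. at least half of the second group remains outside $R$. By (12), every counted item is disguised. ∎

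After the permutation, the defective set is a uniform $k$-set $R$, and its non-fixed part is a uniform $b$-subset of $R$. W.h.p. this part contains a disguised item. Exchanging that item for any disguised non-defective gives another member of the family with the same outcomes. The posterior is therefore uniform on at least $k^{\eta/2}$ sets w.h.p., and $P_e(0)\to1$. ∎

## Appendix E. Proofs of Corollaries II.8 and II.9 (Block and Imbalanced Structure)

We use the elementary fact that $q(s)\le p$ whenever a random set of density $p$ contains some $s\triangle s'$ with probability above $\frac12$.

**Block structure.** If $b$ divides $\tau$, then $N_\tau(s)=\binom{k/b}{\tau/b}\binom{(n-k)/b}{\tau/b}$, and otherwise $N_\tau(s)=0$. So $h(\alpha)=\alpha/b$. By Lemma C.1, $h-cg$ is strictly convex, and it is therefore maximized only at $0$ or $1$. Corollary II.3 gives the first claim.

Taking $\mathcal G$ to be the defective blocks gives $q(s)\ge(b/2k)^{1/b}$. For large $K$, a random set of density $Kk^{-1/b}$ contains a defective block and a non-defective block with probability above $\frac12$. Hence $\ln(1/q(s))=b^{-1}\ln k+O(1)$. By (10), the first term of (3) is $(1+o(1))L/(b\,g(1))$. Apply Theorem II.5. ∎

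**Imbalanced structure.** Suppose that we exchange $\tau_1\le\gamma k$ items in the small part and $\tau_2\le(1-\gamma)k$ items in the large part. The number of ways to do so is $\exp((r\tau_1+\tau_2)L/k+o(L))$. Hence $\ln N_\tau(s)=h(\tau/k)L+o(L)$, where

$$h(\alpha)=\min\{\alpha,\ 1-\gamma+r(\alpha-1+\gamma)\}.$$

The function $h-cg$ is strictly convex on $[0,1-\gamma]$ and on $[1-\gamma,1]$. So its maximizers lie in $\{0,1-\gamma,1\}$, where it takes the values

$$0,\qquad 1-\gamma-cg(1-\gamma),\qquad\beta-cg(1).$$

The first value exceeds both others exactly when $c>c_1$. The last is smaller than one of the others exactly when $c>c_2$. Corollary II.3 gives the two approximate recovery thresholds.

For exact recovery, (10) shows that the first term of (3) is $(c_1+o(1))L$. Taking $\mathcal G$ to be the singletons of $s$ gives $q(s)\ge1/(2k)$. For large $K$, a random set of density $K/k$ contains a defective and a non-defective of the large part with probability above $\frac12$. Hence $q(s)=\Theta(1/k)$, and Theorem II.5 completes the proof. ∎
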